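# Lattice Vector Precoding for Gaussian MIMO Broadcast Channels: Exactness of One-Step Replica Symmetry Breaking at Unit Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattice vector precoding with a zero-forcing front-end is analyzed for large i.i.d. complex Gaussian channels, without the replica method. Zaidel, Müller, Moustakas and de Miguel used one-step replica symmetry breaking (1RSB) to approximate the limiting energy penalty of this scheme and the distribution of its output. We prove that both predictions are exact at unit load. The result covers QPSK, every square QAM constellation and uniform inputs. The limit is determined by two scalar equations, and is about 7.074 dB for QPSK. At loads $\alpha<1$ close to one, the corresponding equations are shown to underestimate the penalty by $\exp(-\Theta(1/(1-\alpha)))$. For every load, we also obtain a lower bound that is strictly above the sphere bound for the usual inputs.

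## 1 Introduction

A transmitter with $N$ antennas can serve $K\le N$ single-antenna users without interference by inverting the channel. The energy per user then diverges as the load $K/N$ tends to one. Vector perturbation [2] lets each symbol be represented by any point of a lattice coset, and chooses the representatives that are cheapest to send. The resulting *energy penalty* is the value of a closest vector problem in a random lattice.

Comparing the Voronoi cell with a ball gives a lower bound on the penalty [3], which we call the sphere bound. Predictions for its actual value have come from the replica method. The replica symmetric prediction of [4] violates the sphere bound at high loads. Zaidel, Müller, Moustakas and de Miguel [1] repaired this with a 1RSB ansatz. Their main results, Propositions 4.1 and 4.2 of [1], give the penalty and the output distribution under the replica assumptions. They regarded these as approximations, and expected exact answers to require further steps of symmetry breaking. Later analyses of related precoders [5, 6] use the same assumptions.

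The rigorous theory of neighboring models has recently advanced. Parisi-type formulas have been obtained for orthogonally invariant Ising models with bounded spectrum [7] and for the real spherical perceptron with bounded potential [8]; see also [9, 10]. These are variational problems over a functional order parameter, and do not by themselves say how many steps of symmetry breaking occur. Their hypotheses also exclude precoding at unit load. There the channel is complex, the alphabet is unbounded, and the limiting spectrum of the quadratic form has infinite mean. The closest precedent for an explicit answer is the Krauth–Mézard capacity of the Ising perceptron [11], established with computer assistance in [12, 13].

This paper proves that the 1RSB predictions of [1] for the full lattice relaxation are exact at unit load. To our knowledge, the limiting penalty had not been identified rigorously before. Near unit load, we determine the penalty up to an exponentially small error, and show that an error of this type is really present. All numerical inequalities in the proofs can be checked by hand.

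Section 2 fixes the model. Section 3 states the two counting estimates on which the analysis rests and credits the methods used. Section 4 gives the main results, Section 5 evaluates them, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

The users receive $Ht$ plus noise, where $t\in\mathbb C^N$ is the transmitted vector and the $K\times N$ matrix $H$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries. Throughout, $K\le N$ and $K/N\to\alpha\in(0,1]$.

The data vector $u\in\mathbb C^K$ is independent of $H$. Its $2K$ real coordinates are i.i.d. copies of a variable $U\in[-\frac12,\frac12]$ with
$$\mathbb E\cos 2\pi U=0. \tag{1}$$
This holds for uniform $U$. It also holds for $M^2$-QAM with $M\ge2$, where $U$ is uniform on $\{(2i-M-1)/(2M):1\le i\le M\}$.

A symbol $\upsilon$ is relaxed to $\mathcal B_\upsilon=\upsilon+\mathbb Z+\mathrm i\mathbb Z$, and $\mathcal B_u=\prod_k\mathcal B_{u_k}$. Put $J=(HH^\dagger)^{-1}$ and $H^+=H^\dagger J$. The precoder selects a minimizer $x$ in
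$$\mathcal E^{\rm tot}=\min_{x\in\mathcal B_u}x^\dagger Jx=\min\{\|t\|^2:Ht\in\mathcal B_u\} \tag{2}$$
and sends a multiple of $H^+x$. The lattice in [1] has period 4, so the energies there are 16 times ours.

Real functions act on complex vectors one real coordinate at a time. Logarithms are natural, and "w.h.p." means with probability tending to one. We use the following standard facts about Gaussian matrices (see [19] for background).

* For $\alpha<1$, in probability, $\|H\|\to1+\sqrt\alpha$, $\|H^+\|\to(1-\sqrt\alpha)^{-1}$ and $K^{-1}\operatorname{tr}J\to(1-\alpha)^{-1}$.
* $\mathbb E\det HH^\dagger=N!/((N-K)!\,N^K)$.
* Let $G$ be $k\times n$, $k\le n$, with i.i.d. $\mathcal{CN}(0,1/N)$ entries, and let $O$ be a fixed matrix with $d$ orthonormal columns. Then $N(O^\dagger(GG^\dagger)^{-1}O)^{-1}$ is standard complex Wishart with $n-k+d$ degrees of freedom. Its diagonal entries are independent $\mathrm{Gamma}(n-k+d)$ variables.

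## 3 Outline of the Counting Analysis

We count the vectors below a given energy and find where the exponent of the count vanishes. For $V>0$ let
$$\vartheta_V(y)=\sum_{a\in y+\mathbb Z}e^{-a^2/2V}.$$
Let $\eta(y)$ and $v(y)$ be the mean and variance of the law on $y+\mathbb Z$ with weights $e^{-a^2/2V}/\vartheta_V(y)$. Differentiation gives
$$\eta=-V(\log\vartheta_V)',\qquad v=V(1-\eta').$$

For $Q\ge0$ put $Y=U-\sqrt Q\,Z$, where $Z$ is an independent standard Gaussian. For bounded measurable $\varphi:\mathbb C^2\to\mathbb R$ and an independent $h\sim\mathcal{CN}(0,2Q)$, define
$$\Phi_\alpha^\varphi(V,Q)=\frac QV+\alpha\,\mathbb E\log\sum_{\xi\in\mathcal B_{u_1}}e^{\varphi(u_1,\xi)-|\xi-h|^2/2V}.$$
For $\varphi=0$ this is $\Phi_\alpha(V,Q)=Q/V+2\alpha\,\mathbb E\log\vartheta_V(Y)$.

**Proposition 3.1.** *Let $\alpha\in(0,1]$, $V>0$, $Q\ge0$ and $0<E<2(V+Q)/\alpha$. For every $\epsilon>0$, w.h.p.*
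$$\frac1N\log\sum_{x\in\mathcal B_u:\ x^\dagger Jx\le KE}e^{\sum_k\varphi(u_k,x_k)}\le\Phi^\varphi_\alpha(V,Q)-(1-\alpha)\log\frac{V+Q-\alpha E/2}{V}+\epsilon. \tag{3}$$

*Proof.* See Appendix B.

For the opposite bound, take $V$ in $\mathcal V=\{V:0.93\le2\pi V\le1.02\}$ and let $Q$ solve
$$Q=\alpha\,\mathbb E\,\eta(Y)^2. \tag{4}$$
Put
$$p=\mathbb E\,v(Y),\qquad\kappa=\frac{Q}{\alpha V},\qquad w=1-\alpha+\frac{\alpha p}V.$$
The associated entropy and energy per user are
$$\mathcal S_\alpha(V)=2\mathbb E\log\vartheta_V(Y)+\kappa+\frac{1-\alpha}\alpha\log\frac w{1-\alpha},\qquad\mathcal E_\alpha(V)=\frac{2Q}\alpha+\frac{2p}w. \tag{5}$$
The last term of $\mathcal S_\alpha$ is taken to be zero at $\alpha=1$.

**Lemma 3.2.** *Equation (4) has exactly one solution for each $(\alpha,V)\in(0,1]\times\mathcal V$. The functions in (5) and their $V$-derivatives are continuous on this set. Moreover $\mathcal S_1'>0$ on $\mathcal V$, and $\mathcal S_1$ has a zero in the interior of $\mathcal V$.*

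*Proof.* See Appendix A.

**Proposition 3.3.** *Let $\alpha<1$ be sufficiently close to one, and let $V\in\mathcal V$ satisfy $\mathcal S_\alpha(V)\ge e^{-1/(7(1-\alpha))}$. For every $\epsilon>0$, w.h.p. at least $e^{K(\mathcal S_\alpha(V)-\epsilon)}$ vectors $x\in\mathcal B_u$ satisfy $x^\dagger Jx\le K(\mathcal E_\alpha(V)+\epsilon)$.*

*Proof.* See Appendix C.

The two exponents agree. Indeed, for $\alpha<1$ and $Q$ as in (4),
$$\Phi_\alpha(V,Q)=\alpha\mathcal S_\alpha(V)+(1-\alpha)\log\frac{1-\alpha}w,\qquad V+Q-\frac\alpha2\mathcal E_\alpha(V)=\frac{(1-\alpha)V}w. \tag{6}$$

Proposition 3.1 is deduced from a replica symmetric bound for a spherical perceptron. For real matrices that bound is contained in [8, 9], which use contact-point arguments originating with Mourrat [14]. We prove the complex version along the same lines.

Proposition 3.3 uses a second moment conditioned on an iteration, an idea due to Bolthausen [15] and Ding and Sun [12]. Concentration then amplifies the probability, as in Frieze [16]. Here a Wishart inequality and a Ramsey argument reduce the second moment to a one-variable estimate for theta functions.

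The amplification fails at unit load, where $\|H^+\|$ is unbounded. We therefore add the last users one at a time, in the spirit of sharp-threshold arguments for the perceptron [17], and spend a little entropy to keep their energy small.

## 4 Limiting Characterization of the Precoder Output

By Lemma 3.2, $\mathcal S_\alpha$ has a unique zero $V_\alpha\in\mathcal V$ for all $\alpha\le1$ close to one. Define
$$\bar{\mathcal E}(\alpha)=\mathcal E_\alpha(V_\alpha).$$
The propositions of this section are proved in Appendix D.

### 4.1 The Solution at Unit Load

At $\alpha=1$ the parameters $(V_1,Q_1)$ are the unique solution, with $V\in\mathcal V$, of
$$Q=\mathbb E\,\eta(Y)^2,\qquad\frac Q{2V}+\mathbb E\log\vartheta_V(Y)=0. \tag{7}$$

**Proposition 4.1 (main result).** *If $K/N\to1$, then*
$$\mathcal E^{\rm tot}/K\ \longrightarrow\ \bar{\mathcal E}(1)=2(V_1+Q_1)\quad\text{in probability.}$$

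**Proposition 4.2.** *Let $K/N\to1$, and let $x$ be any minimizer in (2). With $h\sim\mathcal{CN}(0,2Q_1)$, put*
$$P(\xi|\upsilon)=\mathbb E_h\frac{e^{-|\xi-h|^2/2V_1}}{\sum_{\xi'\in\mathcal B_\upsilon}e^{-|\xi'-h|^2/2V_1}},\qquad\xi\in\mathcal B_\upsilon.$$
*For every bounded measurable $\varphi$, in probability,*
$$\frac1K\sum_k\varphi(u_k,x_k)\ \longrightarrow\ \mathbb E\sum_{\xi\in\mathcal B_{u_1}}P(\xi|u_1)\varphi(u_1,\xi).$$

### 4.2 Loads Below One

**Proposition 4.3.** *There is $\alpha_0<1$ such that for every $\alpha\in[\alpha_0,1)$, w.h.p.*
$$e^{-30/(1-\alpha)}\le\frac{\mathcal E^{\rm tot}}K-\bar{\mathcal E}(\alpha)\le e^{-1/(8(1-\alpha))}.$$

**Proposition 4.4.** *For all $\alpha\in(0,1)$, $V>0$, $Q\ge0$ and $\epsilon>0$, w.h.p.*
$$\frac{\mathcal E^{\rm tot}}K\ge\frac2\alpha\Big(V+Q-Ve^{\Phi_\alpha(V,Q)/(1-\alpha)}\Big)-\epsilon.$$

### 4.3 Relation to the 1RSB Solution

The 1RSB solution of [1] has four parameters $q_1,p_1,\chi_1,\mu_1$. At and near unit load it is evaluated there in the limit $\chi_1\to0$ [1, Appendix D]. In those equations, rescaled to lattice period one, substitute
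$$p_1=2p,\qquad\mu_1=\frac w{2V},\qquad q_1=\frac{2Q}\alpha\Big(1-\alpha+\frac{2\alpha p}V\Big).$$
The $R$-transform of $J$ satisfies $\alpha sR(-s)^2+(1-\alpha)R(-s)=1$, so $R(-\mu_1p_1)=1/w$. The weight of an alphabet point $c$ becomes proportional to $e^{-(c-\sqrt QZ)^2/2V}$.

After Gaussian integration by parts, the equations for $p_1$, $q_1$ and $\mu_1$ become the definition of $p$, equation (4), and $\mathcal S_\alpha(V)=0$. The predicted penalty becomes $\mathcal E_\alpha(V)$.

Propositions 4.1 and 4.2 therefore confirm the two predictions of [1] at unit load, so no further symmetry breaking is needed there. Proposition 4.3 bounds the error of the $\chi_1\to0$ formula below unit load from both sides. This identification is not used in the proofs.

## 5 Lattice Precoding: QAM and Uniform Examples

Solving (7) numerically gives the following values, which serve only as illustration.

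| Input | $2\pi V_1$ | $Q_1/V_1$ | $\pi\bar{\mathcal E}(1)$ |
|---|---|---|---|
| QPSK | 0.957 | 0.047 | 1.001 |
| Uniform | 0.978 | 0.027 | 1.004 |

In the normalization of [1], the QPSK penalty is $16\bar{\mathcal E}(1)\approx5.098$, or 7.074 dB. This agrees with the value reported there.

In our normalization the sphere bound of [3] is $\pi^{-1}(1-\alpha)^{1/\alpha-1}$. It is not tight at any load, for uniform inputs or for $M^2$-QAM with $M$ even. To see this, use Poisson summation. It shows that $\mathbb E\vartheta_V(U)/\sqrt{2\pi V}$ equals one for uniform inputs, and equals $\sum_{n\in\mathbb Z}(-1)^ne^{-2\pi^2VM^2n^2}<1$ for QAM. Jensen's inequality, which is strict in the uniform case, gives
$$\Phi_\alpha(V,0)<\alpha\log2\pi V.$$
For $\alpha<1$, take $Q=0$ and $2\pi V=(1-\alpha)^{1/\alpha-1}$ in Proposition 4.4. The resulting bound exceeds $2V$, which is the sphere bound. For $\alpha=1$, apply (3) with $\varphi=0$, $Q=0$ and $V$ slightly above $1/(2\pi)$.

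## 6 Concluding Remarks

For square Gaussian channels, the energy penalty and output law of lattice precoding are those predicted by one step of replica symmetry breaking. The proof of Proposition 4.3 indicates why unit load is special. Moving one symbol to a neighboring lattice point costs about $1/(1-\alpha)$ on average, so the entropy of local rearrangements disappears as $\alpha\to1$.

The results concern the full lattice and i.i.d. Gaussian channels. The truncated alphabets and general unitarily invariant matrices of [1] are not covered by our achievability proof. For $\alpha<1$ we prove bounds and do not identify the exact limit, and we have not made $\alpha_0$ explicit.

## Appendix A: Scalar Estimates

Put $\tau=2\pi V\in[0.93,1.02]$, $b=e^{-\pi\tau}\le0.0539$ and $\mathsf c(y)=\cos2\pi y$. By (1), $\mathbb E\,\mathsf c(Y)=0$. Poisson summation gives $\vartheta_V=\sqrt\tau f_\tau$, where
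$$f_\tau(y)=\sum_{k\in\mathbb Z}e^{-\pi\tau k^2}e^{2\pi\mathrm iky},\qquad|f_\tau-1-2b\,\mathsf c|\le2\cdot10^{-5},\qquad f_\tau\ge0.892. \tag{8}$$

### A.1 Proof of Lemma 3.2

The logarithmic derivative of Jacobi's triple product gives
$$\eta(y)=\sum_{k\ge1}(-1)^{k-1}\sigma_k\sin2\pi ky,\qquad\sigma_k=\frac\tau{\sinh\pi k\tau}.$$
Here $\sigma_1\le0.1005$, $\sigma_{k+1}\le b\sigma_k$ and $|\partial_\tau\sigma_k|\le\pi k\sigma_k$. The first two terms together have modulus at most $(\sigma_1^2+4\sigma_2^2)^{1/2}$. Summing the series yields
$$|\eta|\le0.1014,\qquad\eta^2/V\le0.07,\qquad|\eta'|\le0.706,\qquad|\partial_V\eta|\le2.22. \tag{9}$$
Thus $\kappa\le0.07$, and both $v/V$ and $w$ lie in $[0.29,1.71]$. Since $|\sin kx|\le k|\sin x|$ and $\sum_{k\ge2}k^3\sigma_k<\sigma_1$, both $\eta$ and $-\eta''$ have the sign of $\sin2\pi y$. Hence $\eta\eta''\le0$.

The function $g(V,Q)=\mathbb E\eta(Y)^2$ is smooth, with
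$$\partial_Qg=\mathbb E[\eta'^2+\eta\eta'']<\tfrac12,\qquad|\partial_Vg|\le0.451.$$
So $Q-\alpha g$ is nonpositive at $Q=0$ and has slope above $\frac12$. It has a unique root, which is $C^1$ in $(\alpha,V)$ and satisfies $|\partial_VQ|\le0.91$. The continuity assertions follow.

We have $\mathcal S_1(V)=\Phi_1(V,Q(V))$. At a solution of (4) with $\alpha=1$,
$$\partial_V\Phi_1=\frac{\mathbb E[v+\eta^2]-Q}{V^2}=\frac p{V^2},\qquad\partial_Q\Phi_1=\frac{1-\mathbb E\eta'}V=\frac p{V^2}.$$
Therefore $\mathcal S_1'=(1+\partial_VQ)\,p/V^2>0$.

Finally, $\mathcal S_1=\log\tau+2\mathbb E\log f_\tau(Y)+\kappa$. At $\tau=0.93$, Jensen's inequality bounds this by $-0.0725+4\cdot10^{-5}+0.07<0$. At $\tau=1.02$ we have $|f_\tau-1|\le0.082$, and $\log f\ge(f-1)-(f-1)^2$ gives $\mathcal S_1\ge0.0198-0.014>0$. ∎

### A.2 An Estimate for Pairs

With $Q$ as in (4), put $\Sigma=\mathbb E\log\vartheta_V(Y)+\kappa/2$. For $\lambda_\pm>0$ define
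$$D(y)=\sum_{a,a'\in y+\mathbb Z}\exp\Big(-\frac{(a+a')^2}{4V\lambda_+}-\frac{(a-a')^2}{4V\lambda_-}\Big),\qquad\Psi(\lambda_+,\lambda_-)=\mathbb E\log D(Y)+\frac\kappa{\lambda_+}.$$

**Lemma A.1.**

*(a) For $0\le r\le\frac12$, $\ \Psi(1+r,1-r)\le2\Sigma$.*

*(b) For $\ell,\lambda\in(0,\frac12]$, $\ \Psi(2-\ell,\lambda)\le\Sigma-0.22\,\ell+2.1\,e^{-1.5/\lambda}$.*

*Proof.* Since $\mathbb E\,\mathsf c(Y)=0$, every convex function $\psi$ on $[-1,1]$ satisfies
$$\mathbb E\psi(\mathsf c(Y))\le\tfrac12(\psi(1)+\psi(-1)). \tag{10}$$

(a) Let $x=2\pi\tau r$. Poisson summation in two variables gives $D=\tau\sqrt{1-r^2}\,C$, where
$$C(y)=\sum_{k,l\in\mathbb Z}b^{k^2+l^2}e^{-xkl}e^{2\pi\mathrm i(k+l)y}.$$
Replacing $e^{-xkl}$ by $1-xkl$ turns this sum into $f_\tau^2+rVf_\tau'^2$. As $e^{-xkl}-1+xkl\ge0$, the error has modulus at most
$$4\sum_{k,l\ge1}b^{k^2+l^2}(\cosh(xkl)-1)\le8r^2\sum_{k,l\ge1}b^{k^2+l^2-kl}(1-b^{kl})^2\le0.39\,r^2.$$
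The first inequality holds because the left side divided by $r^2$ increases with $r$, and there is equality at $r=\frac12$.

By (8) and (10), $\mathbb Ef_\tau(Y)^{-2}\le1.04$. Also $\mathbb E[Vf_\tau'^2/f_\tau^2]=\kappa$. Hence $\mathbb E\log(C/f_\tau^2)\le\kappa r+0.41r^2$, and
$$\Psi-2\Sigma\le\tfrac12\log(1-r^2)+\kappa r+0.41r^2-\frac{\kappa r}{1+r}\le(-0.5+0.07+0.41)\,r^2\le0.$$

(b) Let $\gamma=1-\ell/2\ge\frac34$ and $\omega=e^{-1/(4V\lambda)}\le e^{-1.5/\lambda}<0.05$. Splitting the sum by the parity of $d=a-a'$ gives
$$D(y)=\sqrt{\gamma\tau}\,\big[Af_{\gamma\tau}(y)+Bf_{\gamma\tau}(y+\tfrac12)\big],$$
$$A=\sum_{d\text{ even}}\omega^{d^2}\le1+0.001\,\omega,\qquad B=\sum_{d\text{ odd}}\omega^{d^2}\le2.001\,\omega.$$

Write $f_{\gamma\tau}-f_\tau=\sum_{k\ge1}d_k\cos2\pi ky$. Then $0\le d_k\le\ell\pi\tau k^2b^{3k^2/4}$, so $d_1\le0.36\,\ell$ and $\sum_{k\ge2}d_k\le0.0021\,\ell$. By (8) and the inequality $\mathsf c/(1+2b\mathsf c)\le\mathsf c$, we have $\mathsf c/f_\tau\le\mathsf c+3\cdot10^{-5}$. It follows that
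$$\mathbb E[f_{\gamma\tau}(Y)/f_\tau(Y)]\le1+0.003\,\ell.$$
Next,
$$\frac{f_{\gamma\tau}(y+\frac12)}{f_\tau(y)}\le\frac{1.0004-2b^\gamma\mathsf c}{0.99998+2b\,\mathsf c}.$$
The right side is convex in $\mathsf c$, and $b^\gamma\le0.112$. By (10) its mean is at most $1.04$. Jensen's inequality now gives
$$\Psi-\Sigma\le\tfrac12\log\gamma+\frac{\kappa\ell}{2(2-\ell)}+0.003\,\ell+2.1\,\omega\le(-0.25+0.024+0.003)\,\ell+2.1\,\omega.\qquad∎$$

## Appendix B: Proof of Proposition 3.1

### B.1 Complex Overlaps

**Lemma B.1.** *For each $\delta>0$ there is $n_\delta$ with the following property. Among any $n_\delta$ vectors in the unit ball of a complex inner product space, not necessarily distinct, some two have inner product within $\delta$ of $[0,1]$.*

*Proof.* Partition the unit disc into finitely many cells of diameter at most $\epsilon$. By Ramsey's theorem, a long enough sequence has a subsequence $s_1,\dots,s_{2m}$ with all $s_a^\dagger s_b$, $a<b$, in one cell. Let $\zeta=s_1^\dagger s_2$, and let $A$ and $B$ be the averages of the first and last $m$ vectors.

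Then $|A^\dagger B-\zeta|\le\epsilon$, and both $\|A\|^2$ and $\|B\|^2$ are within $\epsilon+2/m$ of $\Re\zeta$. So $\|A-B\|^2\le4\epsilon+4/m$ and $|\zeta-\|A\|^2|\le\epsilon+\|A-B\|$. Choose $\epsilon$ small and $m$ large. ∎

By a union bound, two independent samples from any law on the unit ball have this property with probability at least $n_\delta^{-2}$.

### B.2 A Bound on Spherical Integrals

Let $ds$ be the uniform probability measure on the unit sphere of $\mathbb C^N$, and let $g_0,g_1,\dots$ be i.i.d. $\mathcal{CN}(0,I_N)$.

**Lemma B.2.** *Let $F(\upsilon,z)$ be real, bounded and measurable on $\mathbb C^2$, and smooth in $z$ with bounded derivatives of each order. For $q\in[0,1)$ and independent $z,z'\sim\mathcal{CN}(0,1)$, put*
$$\mathcal G(q)=\mathbb E\log\mathbb E_{z'}e^{F(u_1,\sqrt q\,z+\sqrt{1-q}\,z')}.$$
*For every $\epsilon>0$, w.h.p.*
$$\frac1N\log\int e^{\sum_{k\le K}F(u_k,g_k^\dagger s)}ds\le\log(1-q)+\frac q{1-q}+\alpha\,\mathcal G(q)+\epsilon. \tag{11}$$

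*Proof.* The left side concentrates by bounded differences, so it suffices to bound its mean.

*Step 1: an auxiliary maximization.* List the functions $(\Re z)^a|z|^{2b}$, for integers $a,b\ge0$ not both zero, as $\xi_1,\xi_2,\dots$. Let $X_i$ be independent centered Gaussian fields on the sphere with covariances $\xi_i(s^\dagger s')$, and put $\gamma_i=2^{-i}N^{2/5}$.

For $\theta\in[0,\alpha]$, let $\Pi$ be Poisson with mean $\theta N$. For $\lambda\ge0$ and $\omega_i\in[0,3\gamma_i]$ define
$$\mathcal H(s)=\sum_{k=1}^{\Pi}F(u_k,g_k^\dagger s)+2\sqrt{N\lambda}\,\Re(g_0^\dagger s)-N(1-q)\lambda+\sum_{i\le N}\omega_iX_i(s),$$
$$\psi=\mathbb E\log\int e^{\mathcal H}ds,\qquad M(\theta)=\max_{\lambda,\omega}\Big[\psi-4\sum_{i\le N}(\omega_i-\gamma_i)^2\Big].$$
The fields $X_i$ change $\psi$ by $O(N^{4/5})$. Since $\psi/N\le\|F\|_\infty+2\sqrt\lambda-(1-q)\lambda+o(1)$, the maximum is attained, with $\lambda$ bounded uniformly in $N$ and $\theta$.

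Taking $\lambda=0$ shows that the mean of the left side of (11) is at most $M(\alpha)/N+o(1)$. At $\theta=0$, the two terms containing $\lambda$ sum to at most $|g_0^\dagger s|^2/(1-q)$. Under $ds$, the variable $|g_0^\dagger s|^2/\|g_0\|^2$ has density $(N-1)(1-m)^{N-2}$ on $[0,1]$. Hence
$$\frac{M(0)}N\le\max_{0\le m<1}\Big[\frac m{1-q}+\log(1-m)\Big]+o(1)=\frac q{1-q}+\log(1-q)+o(1).$$

Write $\langle\cdot\rangle$ for the Gibbs average at a maximizer. The function $M$ is Lipschitz, and wherever it is differentiable,
$$M'(\theta)/N=\mathbb E\log\big\langle e^{F(\upsilon,g^\dagger s)}\big\rangle, \tag{12}$$
where $(\upsilon,g)$ is a fresh copy of $(u_1,g_1)$. It remains to show that (12) has upper limit at most $\mathcal G(q)$ along any sequence of values $\theta_N$ and maximizers. Let $R_{ab}=s_a^\dagger s_b$ be the overlaps of independent Gibbs samples. We may assume that this array converges in law.

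*Step 2: consequences of maximality.* Gaussian integration by parts gives $\partial_\lambda\psi=N(q-\mathbb E\langle\Re R_{12}\rangle)$. This right derivative is nonpositive at a maximizer, so
$$\mathbb E\langle\Re R_{12}\rangle\ge q. \tag{13}$$
Similarly, $\partial_{\omega_i}\psi=\omega_i(1-\mathbb E\langle\xi_i(R_{12})\rangle)\in[0,2\omega_i]$, which forces $\omega_i\in[\gamma_i,4\gamma_i/3]$. Maximality then gives
$$\psi(\omega_i+d)-\psi(\omega_i)-d\,\partial_{\omega_i}\psi\le4d^2\qquad(|d|\le\gamma_i).$$
In particular $\mathbb E\langle(X_i-\langle X_i\rangle)^2\rangle=\partial^2_{\omega_i}\psi\le8$.

The random function $\log\int e^{\mathcal H}ds$ is convex in $\omega_i$, with derivative $\langle X_i\rangle$. Its variance is $O(N)$ by the Gaussian and Poisson Poincaré inequalities. For fixed $i$, difference quotients with $d=\pm N^{1/4}$ therefore give $\mathbb E|\langle X_i\rangle-\mathbb E\langle X_i\rangle|=O(N^{1/4})$. Thus $\mathbb E\langle|X_i-\mathbb E\langle X_i\rangle|\rangle=o(\omega_i)$.

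Let $\phi$ be a bounded function of the overlaps of $n$ samples. Integrating $\mathbb E\langle\phi\,X_i(s_1)\rangle$ by parts yields
$$n\,\mathbb E\langle\phi\,\xi_i(R_{1,n+1})\rangle=\mathbb E\langle\phi\rangle\,\mathbb E\langle\xi_i(R_{12})\rangle+\sum_{l=2}^n\mathbb E\langle\phi\,\xi_i(R_{1l})\rangle+o(1).$$
By polynomial approximation, the limiting array satisfies these Ghirlanda–Guerra identities with $\xi_i$ replaced by any bounded measurable function invariant under conjugation.

*Step 3: the limiting overlaps lie in $[0,1]$.* We adapt the proof of Talagrand's positivity principle, in the form recalled in [8]. Let $\Omega=\{z:\operatorname{dist}(z,[0,1])>\delta\}$, and suppose $\pi_0=\Pr(R_{12}\in\Omega)>0$.

Given that all overlaps between $n$ samples lie in $\Omega$, the identities give $\Pr(R_{l,n+1}\notin\Omega)=(1-\pi_0)/n$ for each $l\le n$. So the event extends to $n+1$ samples with conditional probability at least $\pi_0$. It thus has positive probability for every $n$, contradicting Lemma B.1.

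*Step 4: the contribution of one row.* We use the following results of Panchenko [18, Chapter 2]. Consider an exchangeable Gram array with unit diagonal and entries in $[0,1]$ that satisfies the Ghirlanda–Guerra identities. Its law is determined by the law $\zeta$ of $R_{12}$. Off the diagonal, it is the limit of the arrays of Ruelle cascades with any finitely supported overlap laws converging to $\zeta$.

For a cascade with overlap distribution function $m$, the quantity (12) is given by the Parisi recursion [18, Theorem 2.9]. It equals $\mathbb E_\upsilon\Gamma_m(0,0)$, where
$$\partial_t\Gamma_m+\tfrac14\big(\Delta\Gamma_m+m(t)|\nabla\Gamma_m|^2\big)=0\ \text{ on }[0,1]\times\mathbb R^2,\qquad\Gamma_m(1,\cdot)=F(\upsilon,\cdot).$$

Approximating the logarithm by polynomials shows that (12) is continuous in the law of the array. By (13), we can round $\zeta$ upward to finitely supported laws of mean at least $q$. It thus suffices to prove $\Gamma_m(0,0)\le\Gamma_{m_0}(0,0)$, where $m_0=1_{[q,1]}$ and $m$ is a step distribution function with $\int_0^1m\le1-q$. Note that $\mathbb E_\upsilon\Gamma_{m_0}(0,0)=\mathcal G(q)$.

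Put $m_a=m_0+a(m-m_0)$. Let $W_t$ be the diffusion started at zero with generator $\frac14\Delta+\frac12m_a\nabla\Gamma_{m_a}\cdot\nabla$. Differentiating the equation in $a$ gives
$$\partial_a\Gamma_{m_a}(0,0)=\frac14\int_0^1(m-m_0)(t)\,n(t)\,dt,\qquad n(t)=\mathbb E|\nabla\Gamma_{m_a}(t,W_t)|^2.$$
Differentiating it in space shows that $\nabla\Gamma_{m_a}(t,W_t)$ is a bounded martingale, so $n$ is nondecreasing. Now $m-m_0$ is nonnegative before $q$ and nonpositive after $q$. The integral is therefore at most $n(q)\int(m-m_0)\le0$. ∎

### B.3 From the Sphere to the Lattice

First let $\alpha<1$. Put $\rho=V+Q$ and $t=\sqrt{2N\rho}\,s$, so that $(Ht)_k=\sqrt{2\rho}\,g_k^\dagger s$. For fixed $H$ and uniform $s$, the vector $Ht$ has density
$$P_H(y)=\frac{(N-1)!}{(N-K-1)!}\,\frac{\big(1-y^\dagger Jy/(2N\rho)\big)_+^{N-K-1}}{(2\pi N\rho)^K\det HH^\dagger}.$$
By Markov's inequality for the determinant, w.h.p. and for all $y$,
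$$P_H(y)\ge N^{-2}(2\pi\rho)^{-K}\big(1-y^\dagger Jy/(2N\rho)\big)_+^{N-K-1}.$$

Let $\phi_\varsigma$ be the $\mathcal{CN}(0,2\varsigma)$ density. Apply Lemma B.2 with $q=Q/\rho$ and
$$F(\upsilon,z)=\log\sum_{\xi\in\mathcal B_\upsilon}e^{\varphi(\upsilon,\xi)}\phi_\varsigma(\xi-\sqrt{2\rho}\,z).$$
The integral in (11) equals $\sum_{x\in\mathcal B_u}e^{\sum_k\varphi(u_k,x_k)}\,\mathbb E_nP_H(x+n)$, where $n\sim\mathcal{CN}(0,2\varsigma I_K)$.

With probability at least $\frac12$ we have $\|n\|^2\le4\varsigma K$. In that case $\|H^+(x+n)\|^2\le K(E+O(\sqrt\varsigma))$ for every $x$ counted in (3). So for small $\varsigma$, the left side of (3) is w.h.p. at most
$$\log\frac V\rho+\frac QV+\alpha\mathcal G(q)+\alpha\log2\pi\rho-(1-\alpha)\log\Big(1-\frac{\alpha E}{2\rho}\Big)+O(\sqrt\varsigma).$$
As $\varsigma\to0$, $Q/V+\alpha\mathcal G(q)$ tends to $\Phi_\alpha^\varphi(V,Q)-\alpha\log2\pi V$. This gives (3).

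For $\alpha=1$, fix $\alpha'<1$. Append independent columns to $H$ to reach $N'=\lceil N/\alpha'\rceil$ columns, and multiply by $\sqrt{N/N'}$. The new quadratic form satisfies $J'\preceq(N'/N)J$. Apply the case just proved at load $\alpha'$ and level $E/\alpha'^2$, and let $\alpha'\uparrow1$. ∎

## Appendix C: Proof of Proposition 3.3

Write $\mathcal S=\mathcal S_\alpha(V)$, and put
$$\beta=\frac{1-\alpha}\alpha,\qquad\mu=1-\frac{1-\alpha}w=\frac{\alpha p}{Vw}.$$
Then $\mathcal S=2\Sigma-\beta\log(1-\mu)$. Fix a small $\delta>0$ and let $\varepsilon=\delta^2$. Implied constants do not depend on $\delta$ or $K$.

### C.1 Conditioning

Let $U,z_0,z_1,\dots$ be independent, with the $z_i$ standard Gaussian. Put $h_0=\sqrt Qz_0$, and for $i\ge1$ define
$$\nu_i=\eta(U-h_{i-1})=\sum_{j=1}^ic_{ij}\phi_j,\qquad h_i=\sqrt\alpha\sum_{j=1}^ic_{ij}z_j.$$
Here the orthonormal functions $\phi_i(U,z_0,\dots,z_{i-1})$ come from the Gram–Schmidt procedure in $L^2$. If $\nu_i$ lies in the span of the earlier ones, let $\phi_i$ be any unit function of these variables orthogonal to them.

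By (4) and induction, $h_i\sim\mathcal N(0,Q)$, independently of $U$. For $i\ge2$, (9) gives
$$\|\nu_{i+1}-\nu_i\|_2\le0.706\,\|h_i-h_{i-1}\|_2\le0.706\,\|\nu_i-\nu_{i-1}\|_2.$$
Fix $n$ with $2\|\nu_{n+1}-\nu_n\|_2^2<\varepsilon^2$.

We now construct orthonormal vectors $l_i\in\mathbb C^K$ and $e_i\in\mathbb C^N$, with spans $\mathsf L_i$ and $\mathsf R_i$, and i.i.d. vectors $Z_i\sim\mathcal{CN}(0,2I_K)$. The construction preserves the following property. The matrix $H$ maps $\mathsf R_i^\perp$ into $\mathsf L_i^\perp$, and given everything revealed so far, this restriction $G_i$ has i.i.d. $\mathcal{CN}(0,1/N)$ entries.

Start by revealing $u$ and an independent $Z_0$. At step $i$, orthonormalize the vector $\phi_i(u,Z_0,\dots,Z_{i-1})$ against $\mathsf L_{i-1}$ to obtain $l_i$, choosing arbitrarily if this fails. Reveal $G_{i-1}^\dagger l_i=\chi_ie_i$, with $\chi_i>0$ and $\|e_i\|=1$. Then reveal $He_i$. By rotation invariance,
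$$He_i=\chi_il_i+(2N)^{-1/2}P_{\mathsf L_i^\perp}Z_i.$$
Here $Z_i$, completed by independent Gaussians in $\mathsf L_i$, is independent of the past. The remaining block is again Gaussian, and $\chi_i\to1$ in probability.

By the law of large numbers, the vectors $\phi_i(u,Z_0,\dots)/\sqrt{2K}$ are asymptotically orthonormal. The imaginary parts of their inner products vanish in the limit because real and imaginary coordinates are i.i.d. So $l_i$ differs from the $i$th of these vectors by $o(1)$ in norm.

Stop at step $n$, write $\mathsf L,\mathsf R,G$ for $\mathsf L_n,\mathsf R_n,G_n$, and set
$$m=\sqrt{2K}\sum_ic_{ni}e_i,\qquad h=\sqrt\alpha\sum_ic_{ni}Z_i,\qquad\nu=\sum_ic_{ni}\phi_i(u,Z_0,\dots),\qquad y=u-h.$$
The real coordinates of $y$ are i.i.d. copies of $Y$, and $\|m\|^2=2KQ/\alpha$. W.h.p., $\nu\in\mathsf L$ and
$$\|\nu\|^2=2KQ/\alpha+o(K),\qquad\|Hm-h-\nu\|\le\varepsilon\sqrt K,\qquad\|\nu-\eta(y)\|\le\varepsilon\sqrt K. \tag{14}$$

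In C.2 and C.3 we condition on everything revealed. We assume (14), and that the finitely many empirical averages over $y$ used below are within $\varepsilon$ of their means. This holds w.h.p.

### C.2 The First Moment

Let $\mathcal X$ be the set of $x\in\mathcal B_u$ for which $a=x-h$ satisfies
$$\|P_{\mathsf L}a-\nu\|\le2\varepsilon\sqrt K,\qquad\big|\|a\|^2-2K(p+Q/\alpha)\big|\le3\varepsilon K.$$
Give $a\in y+\mathbb Z^{2K}$ the law proportional to $e^{-\|a\|^2/2V}$. Its coordinates are independent, with means $\eta(y_i)$, variances $v(y_i)$ and bounded fourth moments. Since $\dim\mathsf L$ is fixed, Chebyshev's inequality shows that $\mathcal X$ has probability tending to one. Bounding the probability of a single point gives
$$|\mathcal X|\ge\exp\{K(2\Sigma+p/V-O(\varepsilon))\}.$$

For $x\in\mathcal X$ put $z_x=P_{\mathsf L^\perp}a$ and $t_x=G^+z_x\in\mathsf R^\perp$. Then $\|z_x\|^2=K(2p+O(\varepsilon))$. Let $T=2Kp/w$ and
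$$\mathcal Y=\{x\in\mathcal X:\|t_x\|^2\le(1-2\delta)T\}.$$
For $x\in\mathcal Y$, the vector $t=m+t_x$ satisfies
$$\|t\|^2\le K\mathcal E_\alpha(V),\qquad\|Ht-x\|\le3\varepsilon\sqrt K. \tag{15}$$

The variable $N\|z_x\|^2/\|t_x\|^2$ is $\mathrm{Gamma}(N-K+1)$, and $x\in\mathcal Y$ when it exceeds $N(w+O(\delta))$. Since $w>1-\alpha$, Stirling's formula gives
$$\Pr(x\in\mathcal Y)=\exp\Big\{-N\Big(w-(1-\alpha)-(1-\alpha)\log\frac w{1-\alpha}+O(\delta)\Big)\Big\}.$$
As $w-(1-\alpha)=\alpha p/V$, we obtain
$$\mathbb E|\mathcal Y|\ge e^{K(\mathcal S-O(\delta))}. \tag{16}$$

### C.3 The Second Moment

Apply Lemma B.1 to the vectors $t_x/\sqrt T$. For at least a fraction $n_\delta^{-2}$ of the pairs in $\mathcal Y^2$, the number $t_x^\dagger t_{x'}/T$ is within $2\delta$ of some $r\in\delta\mathbb Z\cap[0,1-2\delta]$. The Gram matrix of $t_x,t_{x'}$ is then at most $T\begin{pmatrix}1&r\\r&1\end{pmatrix}$ in the semidefinite order.

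Put $z_\pm=(z_x\pm z_{x'})/\sqrt2$, and let $B$ have columns $z_\pm/\sqrt{T(1\pm r)}$. The Gram inequality reads
$$B^\dagger(GG^\dagger)^{-1}B\preceq I_2. \tag{17}$$
Take a polar decomposition $B=OP$, where $O$ has two orthonormal columns and $P\succeq0$. This exists also when $B$ is singular. With $W=(O^\dagger(GG^\dagger)^{-1}O)^{-1}$, condition (17) is equivalent to $W\succeq P^2=B^\dagger B$.

Compare diagonal entries, and apply Chernoff's bound to the two independent Gamma variables. For all $\mu_\pm\in(0,1)$, the probability of (17) is at most
$$\prod_\pm(1-\mu_\pm)^{-(N-K+2)}\exp\Big(-\frac{N\mu_\pm\|z_\pm\|^2}{T(1\pm r)}\Big).$$

Put $\ell=1-r\ge2\delta$. Choose $\mu_+=\mu$ and $\mu_-=\mu\ell/\lambda$, with $\lambda\ge\ell$ specified below. We have $N\mu/T\to1/(2V)$, and on $\mathcal X^2$,
$$2\|z_+\|^2=\|a+a'\|^2-8KQ/\alpha+O(\varepsilon K),\qquad2\|z_-\|^2=\|a-a'\|^2+O(\varepsilon K).$$
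Substitute these and extend the sum to all $a,a'\in y+\mathbb Z^{2K}$, where it factorizes. Since $\varepsilon/\lambda\le\delta$, the expected number of pairs in $\mathcal X^2$ satisfying (17) is at most $e^{K(\mathcal T+O(\delta))}$, where
$$\mathcal T=2\Psi(1+r,\lambda)-\beta\log(1-\mu)-\beta\log(1-\mu\ell/\lambda).$$

Take $\alpha$ so close to one that, for all $V\in\mathcal V$,
$$\beta\le0.05,\qquad-\beta\log(1-\mu)\le0.002,\qquad4.2\,e^{-0.15/\beta}\le e^{-1/(7(1-\alpha))}.$$
We show that $\mathcal T\le2\mathcal S$ in each of three ranges.

1. If $\ell\ge\frac12$, take $\lambda=\ell$. Lemma A.1(a) gives $\mathcal T\le2\mathcal S$.

2. If $0.1\le\ell<\frac12$, take $\lambda=\ell$. Here $2.1e^{-1.5/\ell}\le0.21\ell$, so Lemma A.1(b) gives $\mathcal T\le\mathcal S-0.02\ell+0.002\le\mathcal S$.

3. If $\ell<0.1$, take $\lambda=\max(2\ell,10\beta)$. Then $-\beta\log(1-\mu\ell/\lambda)\le2\beta\ell/\lambda\le0.2\ell$, and Lemma A.1(b) gives
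$$\mathcal T\le\mathcal S-0.24\,\ell+4.2\,e^{-0.75/\ell}+4.2\,e^{-0.15/\beta}\le\mathcal S+e^{-1/(7(1-\alpha))}\le2\mathcal S.$$

Summing over the finitely many values of $r$ yields
$$\mathbb E|\mathcal Y|^2\le e^{K(2\mathcal S+O(\delta))}. \tag{18}$$

### C.4 Amplification

Let $\mathcal A(u)$ be the set of matrices for which at least $e^{K(\mathcal S-C\delta)}$ vectors $x\in\mathcal B_u$ admit a $t$ satisfying (15). Here $C$ is a sufficiently large constant. By (16), (18) and the Paley–Zygmund inequality, w.h.p. over $u$,
$$\Pr(H\in\mathcal A(u)\mid u)\ge e^{-O(\delta)K}.$$
The entries of $H$ have variance $1/N$. Gaussian concentration therefore puts $H$ within Frobenius distance $O(\sqrt\delta)$ of $\mathcal A(u)$, w.h.p.

The pairs $(x,t)$ belonging to the nearby matrix satisfy $\|Ht-x\|=O(\sqrt{\delta K})$. Hence
$$\|H^+x\|\le\|t\|+\|H^+\|\,\|Ht-x\|\le\sqrt{K\mathcal E_\alpha(V)}+O(\sqrt{\delta K}).$$
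Choosing $\delta$ small completes the proof. ∎

## Appendix D: Proofs for Section 4

### D.1 Proposition 4.1

*Lower bound.* For $V<V_1$ in $\mathcal V$ we have $\Phi_1(V,Q(V))=\mathcal S_1(V)<0$. By (3) with $\varphi=0$, for each $E<2(V+Q(V))$, w.h.p. no vector has energy at most $KE$. Let $V\uparrow V_1$.

The upper bound needs the following lemma.

**Lemma D.1.** *Fix $\varrho,s>0$. Let $\mathcal L$ be a finite $\varrho\sqrt K$-separated subset of the ball of radius $\sqrt K$ in $\mathbb C^K$, with $|\mathcal L|\ge e^{sK}$. Let $g\sim\mathcal{CN}(0,I/K)$, $\upsilon\in\mathbb C$ and $0<\omega\le\frac12$. For large $K$, with probability at least $1-C\omega^{-4}K^{-1/4}$, at least $c\omega^2|\mathcal L|$ points $t\in\mathcal L$ satisfy $\operatorname{dist}(g^\dagger t,\mathcal B_\upsilon)\le\omega$. The constants $c\in(0,1)$ and $C$ depend only on $\varrho$.*

*Proof.* The matrix $(K|\mathcal L|)^{-1}\sum_ttt^\dagger$ has trace at most one. Let $\mathsf W$ be the span of its top $\lceil\sqrt K\rceil$ eigenvectors, and write $\tilde t=P_{\mathsf W^\perp}t$. The average of $|\tilde t_1^\dagger\tilde t_2|^2/K^2$ over pairs equals the sum of squares of the remaining eigenvalues. It is thus at most $K^{-1/2}$.

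Points with $\|\tilde t\|<\varrho\sqrt K/4$ have $\varrho\sqrt K/2$-separated projections on $\mathsf W$. There are at most $(1+4/\varrho)^{2\lceil\sqrt K\rceil}\le|\mathcal L|/2$ of them. Discard them, and condition on $P_{\mathsf W}g$.

Each remaining $g^\dagger t$ is a shifted circular Gaussian with variance in $[\varrho^2/16,1]$. It lies within $\omega$ of $\mathcal B_\upsilon$ with probability at least $4c\omega^2$, for a suitable $c=c(\varrho)$.

By Gebelein's inequality [20], which follows from the Hermite expansion, the correlation of functions of two jointly circular Gaussians is at most the modulus of their correlation coefficient. Two of our indicators therefore have covariance at most $16\varrho^{-2}|\tilde t_1^\dagger\tilde t_2|/K$. Their average has variance $O(K^{-1/4})$, and Chebyshev's inequality finishes the proof. ∎

*Upper bound.* Deleting $N-K$ columns can only increase the penalty, and renormalizing the variance changes it by a factor $N/K\to1$. So assume $N=K$.

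Fix $\epsilon\in(0,0.3)$, and note that $\bar{\mathcal E}(1)<0.35$ by (9). Choose $V>V_1$ in $\mathcal V$ with $\mathcal E_1(V)<\bar{\mathcal E}(1)+\epsilon$, and put $s=\mathcal S_1(V)/4>0$. Let $H_0$ consist of the first $K-\lfloor\delta K\rfloor$ rows of $H$.

For all small $\delta$, Proposition 3.3 applies to $H_0$, by the continuity in Lemma 3.2. W.h.p. it gives $e^{3sK}$ vectors $t$ in the row space of $H_0$ that serve these users exactly and satisfy $\|t\|^2\le K(\bar{\mathcal E}(1)+\epsilon)$.

W.h.p. $\|H_0\|\le3$. For small $\varrho$, depending only on $s$, at most $e^{sK}$ points of $\mathbb Z^{2K}$ have norm at most $3\varrho\sqrt K$. We can therefore extract a $\varrho\sqrt K$-separated list $\mathcal L$ of at least $e^{2sK}$ of these vectors.

Now add the remaining users, indexed by $j=\lfloor\delta K\rfloor,\dots,1$. Before step $j$ the row space has codimension $j$. Let $g^\dagger$ be the new row, $\upsilon$ the new symbol, and $g_\perp$ the component of $g$ orthogonal to the row space. Then $\gamma_j=K\|g_\perp\|^2$ is $\mathrm{Gamma}(j)$, independent of the past and of the values $g^\dagger t$ for $t\in\mathcal L$.

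For $t\in\mathcal L$ let $\xi\in\mathcal B_\upsilon$ be nearest to $g^\dagger t$, and replace $t$ by
$$t+(\xi-g^\dagger t)\,g_\perp/\|g_\perp\|^2.$$
This serves the new user, leaves the earlier users unchanged, and preserves separation. It adds energy $K|\xi-g^\dagger t|^2/\gamma_j$.

Put $\omega_j^2=\max(j/K,K^{-1/10})$. If at least a fraction $c\omega_j^2$ of the list has $|\xi-g^\dagger t|\le\omega_j$, keep only those points. Otherwise keep all points and call the step a failure. Every retained vector gains energy at most
$$\Delta_j=K(\omega_j^2+1\{\text{step }j\text{ fails}\})/\gamma_j.$$
Stop if the sum of the $\Delta_j$ exceeds $\epsilon K$, and set the later $\Delta_j$ to zero.

Until then all norms are at most $\sqrt K$. For small $\delta$ the list always has size at least
$$e^{2sK}\prod_{j\le\delta K}\frac{cj}K\ge e^{2sK}(c\delta/3)^{\delta K}\ge e^{sK}.$$
So Lemma D.1 applies, and each step fails with conditional probability at most $CK^{-1/20}$. Since $\mathbb E\gamma_j^{-1}=1/(j-1)$ for $j\ge2$,
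$$\sum_{j\ge2}\mathbb E\Delta_j\le2\delta K+O(K^{19/20}\log K).$$
Also $\Delta_1/K\to0$ in probability. Markov's inequality gives
$$\limsup_{K\to\infty}\Pr\big(\mathcal E^{\rm tot}>K(\bar{\mathcal E}(1)+2\epsilon)\big)\le2\delta/\epsilon.$$
Let $\delta\to0$. ∎

### D.2 Proposition 4.2

Denote the claimed limit by $\bar\varphi$, and fix a real $\theta$. Apply (3) with the function $\theta\varphi$, the parameters $(V_1+\delta,Q_1)$ and $E=\bar{\mathcal E}(1)+\delta$. By Proposition 4.1, w.h.p. every minimizer appears in the sum. Taking $\delta$ small, for every $\epsilon>0$ we get, w.h.p.,
$$\frac\theta K\sum_k\varphi(u_k,x_k)\le\Phi_1^{\theta\varphi}(V_1,Q_1)+\epsilon.$$
Since $\Phi_1(V_1,Q_1)=0$, Taylor's formula gives $\Phi_1^{\theta\varphi}(V_1,Q_1)=\theta\bar\varphi+O(\theta^2)$. Take $\epsilon=\theta^2$, and let $\theta$ tend to zero from both sides. ∎

### D.3 Propositions 4.3 and 4.4

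For Proposition 4.4, take $\varphi=0$ in (3). If $E$ is below the stated bound, the right side is negative for small $\epsilon$, so w.h.p. the sum is empty.

For the upper bound in Proposition 4.3, use Lemma 3.2. For $\alpha$ near one, $\mathcal S_\alpha'$ is bounded below by a positive constant, $\mathcal E_\alpha'$ is bounded, and $V_\alpha$ stays away from the ends of $\mathcal V$. So there is $V\in\mathcal V$ with $\mathcal S_\alpha(V)=e^{-1/(7(1-\alpha))}$, and
$$\mathcal E_\alpha(V)-\bar{\mathcal E}(\alpha)\le Ce^{-1/(7(1-\alpha))}<e^{-1/(8(1-\alpha))}.$$
Proposition 3.3 gives the claim.

For the lower bound, let $\delta=e^{-30/(1-\alpha)}$ and $\Delta=4\delta/(1-\alpha)$. Apply (3) with $\varphi=0$, $V=V_\alpha$, $Q$ from (4), and $E=\bar{\mathcal E}(\alpha)+\Delta$. By (6) and the bound $\alpha w/(2V)\le6$, for $\alpha$ near one its right side equals
$$-(1-\alpha)\log\Big(1-\frac{\alpha w\Delta}{2V(1-\alpha)}\Big)+\epsilon\le12\Delta+\epsilon.$$
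Thus w.h.p. at most $e^{14K\Delta}$ vectors have energy at most $KE$.

Suppose that a minimizer $x$ has energy at most $K(\bar{\mathcal E}(\alpha)+\Delta/4)$. Let $d$ have i.i.d. real coordinates equal to $0,1,-1$ with probabilities $1-\delta,\delta/2,\delta/2$. The excess $(x+d)^\dagger J(x+d)-x^\dagger Jx$ is nonnegative, by minimality. Its mean is $2\delta\operatorname{tr}J=K(\Delta/2+o(1))$. So with probability at least $\frac14$ over $d$, the vector $x+d$ has energy at most $KE$.

Each coordinate of $d$ has entropy greater than $\delta\log(1/\delta)$. By the asymptotic equipartition property, for large $K$ an event of probability at least $\frac14$ contains at least $e^{2K\delta\log(1/\delta)}=e^{15K\Delta}$ values of $d$. This contradicts the count above. Hence w.h.p. $\mathcal E^{\rm tot}/K>\bar{\mathcal E}(\alpha)+\Delta/4\ge\bar{\mathcal E}(\alpha)+\delta$. ∎
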